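# Characterizing sampled continuous-time hidden Markov processes by their observable operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Call a discrete-time process *embeddable* if it has exactly the distribution of $(f(Z_n))_{n\in\mathbb N}$, where $(Z_t)_{t\ge0}$ is a time-homogeneous, continuous-time Markov chain with finitely many states. We determine which stationary, ergodic, finite-valued processes are embeddable. Three conditions are necessary and sufficient: the process has finite dimension; its evolution operator is invertible and its observation operators are projections; and its one-step predictions stay away from zero and forget the remote past exponentially fast. In particular, a stationary irreducible finite Markov chain is embeddable in this sense if and only if its transition matrix is strictly positive and nonsingular. This solves the hidden-state version of Elfving's embedding problem for irreducible chains. The characterization is extended to stationary ergodic processes with noisy observations in an arbitrary measurable space.

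**key words:** embedding problem, hidden Markov processes, continuous time, observable operator models

## 1 Introduction.

This article identifies the stationary ergodic processes that arise when a finite-state system runs in continuous time and is observed, incompletely, once per unit of time.

The answer is easiest to state when the observed process is itself a Markov chain, so we begin with that case.

**Proposition 1** *Let $T$ be an irreducible stochastic matrix on a finite set $E$. The following are equivalent.*

1. *There are a time-homogeneous Markov chain $(Z_t)_{t\ge0}$, given by a generator on a finite set $S$, and a map $f:S\to E$, such that $(f(Z_n))_{n\in\mathbb N}$ is the stationary Markov chain with transition matrix $T$.*
2. *All entries of $T$ are positive, and $\det T\neq0$.*

Any other initial distribution is obtained by reweighting the events $\{f(Z_0)=a\}$. As an example, take the two-state chain which changes its state with probability $0.9$ at every step. Its determinant is negative, so its matrix is not the exponential of any real matrix. By Proposition 1 it is nevertheless an exact record of a finite continuous-time chain, with all finite-dimensional distributions reproduced.

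**Definition 1** *A finite-valued process $(X_n)_{n\in\mathbb N}$ is* embeddable *if it has the distribution of $(f(Z_n))_{n\in\mathbb N}$ for some map $f$ and some finite-state, time-homogeneous, continuous-time Markov chain $(Z_t)$.*

The general criterion, Proposition 2, is expressed through the observable operator model (OOM) of the process. Jaeger [9] showed that observable operators split into an *evolution operator* $\mu$ and *observation operators* $\eta_a$, with no increase of dimension, when $\mu$ is invertible. He proposed the processes with invertible $\mu$ as a class to be studied, and asked for algebraic descriptions of known classes of processes. We will see that, given finite dimension, positivity and exponential forgetting, his decomposition detects exactly whether a process comes from a finite chain in continuous time.

The question lies between two bodies of earlier work.

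The first is the embedding problem of Elfving [6] and Kingman [10], which asks when $T=e^Q$ for a generator $Q$ on the same state set. The answer depends on the branches of the matrix logarithm; see [1] for an overview and [3] for a criterion covering generic matrices. Owen, Kolchinsky and Wolpert [13] admit hidden states, but use time-dependent rates and implement a single transition in a limiting sense. In Definition 1 the rates are constant, the chain has no access to the sampling times, and the whole process must be matched exactly.

The second is the realization theory of functions of finite Markov chains in discrete time. Gilbert [7] showed that finite dimension is necessary. Dharmadhikari [5] and Heller [8] related realizability to invariant polyhedral cones, and Vidyasagar [16] studied sufficient conditions of mixing type. In continuous time, O'Cinneide [12] used invariant polytopes to characterize phase-type distributions. Our Proposition 4 and the third step of Proposition 9 use polytope arguments of this kind. We know of no earlier characterization of embeddability in the sense of Definition 1, even for Markov chains.

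Section 2 states the main result and proves necessity. Sections 3 to 5 prove sufficiency. Section 6 treats noisy observations.

## 2 Observable operators of sampled chains.

We recall the canonical OOM from [9]. Let $X$ be a stationary process with values in a finite set $E$, where every letter has positive probability. Words are written $\bar a,\bar b$, and $\emptyset$ is the empty word. For $P(\bar b)>0$, the predictor $\mathfrak g_{\bar b}$ is the function $\bar a\mapsto P(\bar a\mid\bar b)$, the probability that $\bar b$ is continued by $\bar a$. The predictors span a vector space $\mathfrak G$, whose dimension is the *dimension* of $X$. On $\mathfrak G$ put
$$(\tau_av)(\bar a)=v(a\bar a),\qquad \sigma v=v(\emptyset),\qquad \mu=\sum_{a\in E}\tau_a .$$
Then $\sigma\mu=\sigma$, $\mu\mathfrak g_\emptyset=\mathfrak g_\emptyset$, and
$$P(a_0\ldots a_n)=\sigma\tau_{a_n}\cdots\tau_{a_0}\mathfrak g_\emptyset. \tag{1}$$
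The operator product in (1) is abbreviated $\tau_{\bar a}$. Any vector space with operators, a starting vector and a functional $\sigma$ which yield the probabilities in this way is called an OOM of $X$. If $\mu$ is invertible, the observation operators are $\eta_a=\mu^{-1}\tau_a$ ([9], equation (14)).

**Proposition 2 (main result)** *A stationary ergodic process with finite alphabet $E$, in which every letter has positive probability, is embeddable if and only if the following conditions hold:*

1. *$\dim\mathfrak G<\infty$;*
2. *$\mu$ is invertible, and $\eta_a^2=\eta_a$ for all $a\in E$;*
3. *all words have positive probability, and there are $c_0>0$, $C_0<\infty$ and $0<\theta<1$ such that, for all letters $a$ and words $\bar b,\bar c$,*
$$P(a\mid\bar c)\ge c_0,\qquad |P(a\mid\bar b\bar c)-P(a\mid\bar c)|\le C_0\,\theta^{|\bar c|}.$$

The $\eta_a$ sum to the identity. Under conditions 1 and 2, taking traces shows that their ranges form a direct sum. Hence $\eta_a\eta_b=0$ for $a\ne b$.

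Necessity of condition 2 rests on the following observation.

**Proposition 3** *Suppose that $X$ has a finite-dimensional OOM $(V,(MD_a)_{a\in E},v_0)$, where $M$ is invertible and $\sum_aD_a=\mathbf{id}$. Then $\mathfrak G$ is finite-dimensional and $\mu$ is invertible. Moreover, there are a subspace $V'\ni v_0$, invariant under $M$ and all $D_a$, and a linear surjection $L:V'\to\mathfrak G$, with*
$$Lv_0=\mathfrak g_\emptyset,\qquad \sigma L=\sigma,\qquad LM=\mu L,\qquad LD_a=\eta_aL .$$

**Proof.** Let $V'$ be the smallest subspace which contains $v_0$ and is invariant under all $MD_a$. It is invariant under their sum $M$. Since it is finite-dimensional, it is invariant under $M^{-1}$, and therefore under each $D_a$.

Put $(Lv)(a_0\ldots a_n)=\sigma MD_{a_n}\cdots MD_{a_0}v$. Then $L$ maps $V'$ onto $\mathfrak G$, and $LMD_a=\tau_aL$. Summing over $a$ gives $LM=\mu L$. So $\mu$ is onto, hence invertible, and $LD_a=\mu^{-1}\tau_aL$. □

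From here on, stochastic matrices and generators act on measures (row vectors) from the right, and on functions of the state from the left. These functions may be vector-valued.

**Proof of Proposition 2, necessity.** Let $X_n=f(Z_n)$, where $Z$ has generator $Q$ and initial law $\nu$. Since $X$ is stationary, we may replace $\nu$ by $\lim_n\nu e^{nQ}$. This is a mixture of the stationary laws of the closed classes. Since $X$ is ergodic, each class occurring in the mixture produces the distribution of $X$. So we may assume that $Z$ is irreducible and stationary.

Apply Proposition 3 with $M$ the transpose of $e^Q$ and $D_a$ the coordinate projection onto $f^{-1}(a)$. This gives conditions 1 and 2.

All entries of $e^Q$ are at least some $c_0>0$, so $P(a\mid\bar c)\ge c_0$. Conditionally on an observed word $\bar c$, the hidden path is an inhomogeneous Markov chain. Its transition probabilities have the form
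$$\frac{e^Q(s,s')\,b(s')}{\sum_{s''}e^Q(s,s'')\,b(s'')}\;\ge\;c_0\,\frac{b(s')}{\sum_{s''}b(s'')},$$
with weights $b\ge0$ that do not depend on the initial law. Two initial laws therefore lead to final laws at total variation distance at most $(1-c_0)^{|\bar c|-1}$. This gives condition 3. □

**Proof of Proposition 1 from Proposition 2.** For a stationary irreducible Markov chain, $\mathfrak G$ is identified with the row space of $T$, and $\tau_a\nu=\nu(a)T(a,\cdot)$ has rank one. If condition 2 holds, then $\operatorname{rank}T=\sum_a\operatorname{trace}\eta_a=|E|$. Condition 3 forces positive entries. Conversely, if $T$ is positive and nonsingular, then $\mu\nu=\nu T$, the $\eta_a$ are the coordinate projections of $\mathbb R^E$, and condition 3 is clear. □

**Remark 1** *One might try to prove Proposition 1 by making $e^Q$ lumpable, so that $P_s(f(Z_1)=b)=T(f(s),b)$ for every hidden state $s$. For the two-state example of the introduction this is impossible. The following argument is modeled on oscillation inequalities for transition functions [2] [4].*

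*For $0\le t\le1$ let $\lambda(t)=\max_sP_s(f(Z_t)\ne f(s))$, and start in a maximizing state. Under lumpability, the three events $f(Z_t)\neq f(Z_0)$, $f(Z_{1+t})\ne f(Z_t)$ and $f(Z_1)\ne f(Z_0)$ hold together with probability at least $0.9\lambda(t)-0.1$. They imply $f(Z_{1+t})\ne f(Z_1)$. The Markov property at time $1$ gives $0.9\lambda(t)-0.1\le\lambda(t)^2$. Thus $\lambda$ never equals $0.5$, although it runs continuously from $0$ to $0.9$.*

We will use a weaker property than lumpability. Each hidden state $s$ will carry a vector $u(s)$ in a larger OOM of the same process, and $e^Q$ will act on these vectors as the evolution operator of that OOM does. Sections 3 and 4 construct a smooth continuous-time model, with infinitely many states, from which the larger OOM is derived. Section 5 approximates this model by a finite chain and then removes the approximation error.

Throughout Sections 3 to 5, $X$ is stationary and satisfies conditions 1 to 3. Ergodicity is not needed as a separate assumption.

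## 3 A block code with weak feedback.

We first set aside some randomness for later use. For $c>0$ put
$$\mu^-=e^c\mu-(e^c-1)\,\mathfrak g_\emptyset\sigma .$$
Then $\sigma\mu^-=\sigma$ and $\mu^-\mathfrak g_\emptyset=\mathfrak g_\emptyset$.

**Proposition 4** *For sufficiently small $c>0$, the structure $(\mathfrak G,(\mu^-\eta_a)_{a\in E},\mathfrak g_\emptyset)$ is an OOM of a process $X^-$ of the following kind. There is a stationary Markov chain $W$ on a finite set $I$, with strictly positive transition matrix, and $X^-$ arises from $W$ through a memoryless channel with probabilities $N(i,a)>0$.*

**Proof.** *Step 1.* We construct a strictly invariant polytope. Interiors and neighborhoods are taken in the hyperplane $\sigma=1$. Where $v(\bar a)>0$, put $\varphi_{\bar a}(v)=\tau_{\bar a}v/v(\bar a)$. These projective maps carry convex hulls to convex hulls.

Let $\mathcal C$ be the closed convex hull of the predictors. It is compact, has an interior point $v^\circ$, and is invariant under all $\varphi_{\bar a}$. Write word probabilities as products of one-step predictions. Condition 3 then has two consequences.

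- There is a $B$ with $v(\bar a)\le B\,v'(\bar a)$ for all $v,v'\in\mathcal C$ and all $\bar a$. This holds because $\prod_j(1+C_0\theta^j/c_0)<\infty$.
- The diameter of $\varphi_{\bar a}(\mathcal C)$ tends to zero uniformly as $|\bar a|\to\infty$. This holds because evaluation at finitely many words defines a norm on $\mathfrak G$.

Put $\varepsilon=1/(2B)$, and let $\mathcal C_0$ consist of the points $v=(1+\varepsilon)v'-\varepsilon v^\circ$ with $v'\in\mathcal C$. Its interior contains $\mathcal C$. For such $v$ we have $v(\bar a)\ge v'(\bar a)/2>0$, and
$$\varphi_{\bar a}(v)=\varphi_{\bar a}(v')+t\,\big(\varphi_{\bar a}(v')-\varphi_{\bar a}(v^\circ)\big),\qquad t=\varepsilon v^\circ(\bar a)/v(\bar a)\in[0,1].$$
Hence there is an $n$ such that $\varphi_{\bar a}(\mathcal C_0)\subset\operatorname{int}\mathcal C_0$ for all words of length $n$.

For $j<n-1$, let $\mathcal C_{j+1}$ be the closed $\delta$-neighborhood of the convex hull of $\bigcup_a\varphi_a(\mathcal C_j)$. If $\delta=0$, every $\varphi_a$ is defined on $\mathcal C_0,\dots,\mathcal C_{n-1}$ and maps $\mathcal C_{n-1}$ into $\operatorname{int}\mathcal C_0$. By compactness this persists for some $\delta>0$. Every $\varphi_a$ then maps the convex hull of $\mathcal C_0\cup\dots\cup\mathcal C_{n-1}$ into its interior. A sufficiently close inscribed polytope has the same property. Call its vertices $v_1,\dots,v_m$.

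*Step 2.* Let $N_0$ be a strictly positive stochastic matrix on $E$ close to the identity, and put $\tau'_a=\sum_bN_0^{-1}(b,a)\,\mu^-\eta_b$. For small $c$, the operator $\tau_a'$ is close to $\tau_a$. It therefore maps each $v_i$ into the interior of the cone over the polytope, so that
$$\tau'_av_i=\sum_jT_a(i,j)\,v_j\qquad\text{with all }T_a(i,j)>0 .$$
Since $\sum_a\tau'_a=\mu^-$, the matrix $\sum_aT_a$ is stochastic. Let $\varpi$ be its stationary law. Then $(\mu^-)^nv_i\to\sum_j\varpi_jv_j$ for every $i$. The fixed vector $\mathfrak g_\emptyset$ is an affine combination of the $v_i$, so it equals this limit.

Let $W$ be the stationary chain on pairs which moves from $(a,i)$ to $(b,j)$ with probability $T_b(i,j)$. Its first coordinate has the OOM $(\mathfrak G,(\tau'_a),\mathfrak g_\emptyset)$. Passing this coordinate through $N_0$ gives the operators $\sum_aN_0(a,b)\tau'_a=\mu^-\eta_b$. □

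Fix such a $c$. From now on, stationary processes are extended to negative times. Let $\pi$ be the stationary law of $W$, and let $\Pi$ be the matrix with all rows equal to $\pi$. For a large integer $q$, the transition matrix of $W$ can be written as
$$(1-1/q)\,T_1+\Pi/q ,$$
where $T_1$ is strictly positive and stochastic, and $\pi T_1=\pi$. The matrices $B_g=T_1^g-\Pi$ have zero row sums and tend to zero exponentially.

The next proposition writes $W$ as a finite-window function of an i.i.d. process and a process $Y$. The process $Y$ depends on its own past only through matrices $B_g$ with $g$ as large as we please.

**Proposition 5** *For every $k\ge1$ there are $D\ge2k+1$, a finite-valued i.i.d. process $(\alpha_n)$, a jointly stationary $I$-valued process $(Y_n)$, a function $F$, and indicators*
$$\chi_{g,n}=\chi_g(\alpha_{n-1},\dots,\alpha_{n-D})\in\{0,1\},\qquad k<g\le2k+1,$$
*with the following properties.*

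1. *For each $n$, at most one $g$ has $\chi_{g,n}=1$, and at most one $g$ has $\chi_{g,n+g}=1$.*
2. *For every finite interval $J\subset\mathbb Z$,*
$$P(Y_n=i_n\text{ for }n\in J\mid\alpha)=\prod_{n\in J}\Big(\pi(i_n)+\sum_{g:\,n-g\in J}\chi_{g,n}\,B_g(i_{n-g},i_n)\Big). \tag{2}$$
3. *The process $F(\alpha_n,\dots,\alpha_{n-D};Y_n,\dots,Y_{n-D})$ has the distribution of $W$.*

**Proof.** *Step 1 (breaks).* Color the integers independently and uniformly with $qk$ colors. For every $k$-tuple of colors, fix a set of exactly $k$ colors which contains its entries. Call $n$ a *break* if its color lies in the set belonging to the $k$ preceding colors. Given all earlier colors, this has probability $1/q$. So the breaks form an i.i.d. process.

Given the coloring, run a Markov chain with marginals $\pi$ whose transition into time $n$ is $\Pi$ at breaks and $T_1$ elsewhere. After averaging over the coloring, this chain has the distribution of $W$. We identify it with $W$.

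*Step 2 (markers).* Two non-breaks at distance at most $k$ have different colors. We may therefore apply the familiar greedy passage from a coloring to a maximal independent set (cf. [11]). Go through the colors in order. Mark each non-break of the current color unless a site within distance $k$ is already marked.

Markers are more than $k$ apart, and every non-break is within distance $k$ of a marker. Whether $n$ is a marker depends only on the colors within a bounded distance of $n$. Call breaks and markers *cut points*. Consecutive cut points are at most $2k+1$ apart.

*Step 3 (the process $Y$).* Put $\chi_{g,n}=1$ if $n-g$ and $n$ are consecutive cut points and both are markers. Property 1 follows. Let $Y_n=W_n$ at markers, and draw $Y_n$ independently from $\pi$ elsewhere.

Given the coloring, the marker values form a Markov chain with marginals $\pi$. The transition between successive markers at distance $g$ is $\Pi$ if a break lies between them, and $\Pi+B_g$ otherwise. This is (2), conditionally on the coloring.

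*Step 4 (filling in).* Given the coloring and $Y$, the segments $(W_m,\dots,W_{m'-1})$ between consecutive cut points $m<m'$ are independent. The law of a segment depends only on $m'-m$, on the types of $m$ and $m'$, and on $Y_m,Y_{m'}$. So only finitely many laws occur.

Attach to every site an independent table containing one sample from each of these laws. Read each segment from the table at its left end. The result has the distribution of $W$, and its value at $n$ is a function of the colors, the tables and $Y$ in a bounded window about $n$.

Finally, let $\alpha_n$ consist of the color and the table at $n+D_0$, with $D_0$ so large that $\chi_{g,n}$ depends only on $\alpha_m$ with $m<n$. Delay the reconstructed process by a fixed amount, which does not change its distribution. For large $D$, all windows have the stated form. □

## 4 Smooth interpolation in continuous time.

In Proposition 5, each discrete variable is read only finitely many times. We replace it by a point on the circle $\mathbb T=\mathbb R/\mathbb Z$, with one smooth reading function for each use. A value $\alpha$ in a finite set $A$ is identified with the unit vector $e_\alpha\in\mathbb R^A$.

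**Proposition 6** *Let $A$ be finite, $l\ge1$ and $\varepsilon>0$. There are smooth maps $G^1,\dots,G^l:\mathbb T\to\mathbb R^A$, whose values have coordinate sum $1$ and lie within $\varepsilon$ of the probability simplex, and smooth positive probability densities $m_\alpha$ on $\mathbb T$, such that*
$$\int_{\mathbb T}G^1(x)\otimes\dots\otimes G^l(x)\;m_\alpha(x)\,dx=e_\alpha\otimes\dots\otimes e_\alpha\qquad(\alpha\in A). \tag{3}$$

**Proof.** Dilate the simplex slightly about its center. Let $(G^1,\dots,G^l)$ be a smooth loop in the $l$-th power of the dilated simplex which visits every $l$-tuple of its vertices. The tensor products of these tuples span a full-dimensional simplex in the hyperplane of tensors with coordinate sum $1$. Each $e_\alpha^{\otimes l}$ lies in its interior.

The integrals on the left of (3), taken over all smooth positive densities, form a convex set whose closure contains this simplex. In finite dimensions, a convex set contains the interior of its closure. □

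Thus, in an expression which is affine in each of $G^1(x),\dots,G^l(x)$ separately, integration against $m_\alpha$ replaces all these readings by $e_\alpha$.

**Proposition 7** *There are a finite-dimensional space $V$ with operators $(\rho_a)_{a\in E}$ and a functional $\sigma$, and a stationary process $(p_t,v_t)_{t\in\mathbb R}$ adapted to a stationary filtration $(\mathcal F_t)$, with the following properties.*

1. *$p_t$ is a probability vector on $E$ whose entries exceed a positive constant. Furthermore $v_t\in V$, $\sigma v_t=1$, and the support of the law of $v_0$ spans $V$.*
2. *The paths of $(p_t,v_t)$ are smooth. They and their derivatives of each order are bounded by deterministic constants.*
3. *For all $t$ and $a$,*
$$\mathbb E[\,p_{t+1}(a)\,v_{t+1}\mid\mathcal F_t]=\rho_av_t . \tag{4}$$
4. *$(V,(\rho_a),\mathbb Ev_0)$ is an OOM of $X^-$.*

**Proof.** *Step 1 (the driving noise).* Let $(t_j)$ be the lattice $\frac14\mathbb Z$, shifted by a uniform random amount. Give its points independent marks $\vartheta_j$, uniform on $[0,1]^3$. Let $\mathcal F_t$ be generated by the marked points with $t_j\le t$. Take a smooth function $\psi$ which is supported in $[0,3]$ and equals $1$ on $[1,2]$, and put
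$$\omega_t=\sum_j\psi\big(4(t-t_j)\big)\,\vartheta_j .$$
This process is stationary and adapted, and has bounded derivatives of every order. Some mark with $t_j>t$ enters $\omega_{t+1}$ with coefficient exactly $1$. Therefore $\omega_{t+1}\bmod1$ is uniform on $\mathbb T^3$ and independent of $\mathcal F_t$.

For a smooth positive density $\lambda$ on $\mathbb T$, let $\Psi(\lambda,\cdot):\mathbb R\to\mathbb R$ be the inverse of $x\mapsto\int_0^x\lambda$. Modulo $1$, it turns a uniform variable into one with density $\lambda$. It depends smoothly on the weights when $\lambda$ is a mixture of fixed smooth positive densities.

*Step 2 (order of choices).* First fix linearly independent smooth positive densities $(\lambda_i)_{i\in I}$ on $\mathbb T$, and a smooth map $\ell:\mathbb T\to\mathbb R^I$ with $\int\ell\,\lambda_i=e_i$.

Next choose $k$ so large that the following holds for all real $y_g$ and all $|\xi_g|\le2$. The vector
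$$r=\pi+\sum_{g=k+1}^{2k+1}\xi_g\,\ell(y_g)B_g$$
is a strictly positive probability vector, and
$$\sum_g\ \sup\Big|\frac{\partial}{\partial y_g}\Psi\Big(\sum_ir(i)\lambda_i,\ \omega\Big)\Big|\le\frac12 . \tag{5}$$
This is possible because $\sum_{g>k}\|B_g\|\to0$, while $\pi$, $\lambda_i$ and $\ell$ do not depend on $k$.

Now apply Proposition 5. Let $\tilde\chi_g$ be the multilinear extension of $\chi_g$. Let $\tilde N$ be the multilinear extension of the probability-vector-valued function $N(F(\cdots),\cdot)$.

Finally apply Proposition 6 twice. For the alphabet of $\alpha$, take readings $G^1,\dots,G^{2D+1}$ and densities $m_\alpha$. For $I$, take readings $H^1,\dots,H^{D+1}$ and densities $m'_i$. Choose $\varepsilon$ so small that, on these readings, $|\tilde\chi_g|\le2$ and all entries of $\tilde N$ exceed a positive constant. Put $\bar m=\sum_\alpha P(\alpha_0=\alpha)\,m_\alpha$.

*Step 3 (the process).* Define $w_t=(x_t,y_t,z_t)$ and $p_t$ by
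$$\begin{aligned}
x_t&=\Psi(\bar m,\omega^1_t),\\
r_t&=\pi+\sum_g\tilde\chi_g\big(G^1(x_{t-1}),\dots,G^D(x_{t-D})\big)\,\ell(y_{t-g})B_g,\\
y_t&=\Psi\Big(\sum_ir_t(i)\lambda_i,\ \omega_t^2\Big),\\
z_t&=\Psi\Big(\frac{\sum_ir_t(i)\lambda_i(y_t)\,m'_i}{\sum_ir_t(i)\lambda_i(y_t)},\ \omega^3_t\Big),\\
p_t&=\tilde N\big(G^{D+1}(x_t),\dots,G^{2D+1}(x_{t-D});\,H^1(z_t),\dots,H^{D+1}(z_{t-D})\big).
\end{aligned}$$
Only $y$ depends on its own past. By (5), its equation is a contraction in the supremum norm. Iteration from $y^{(0)}=0$ converges to an adapted, stationary solution. The $j$-th time derivatives of the iterates satisfy
$$\|\partial^jy^{(n+1)}\|_\infty\le\tfrac12\|\partial^jy^{(n)}\|_\infty+C_j ,$$
where $C_j$ is determined by the bounds on derivatives of lower order. By induction on $j$, these derivatives are bounded uniformly in $n$. So $w_t$ and $p_t$ are smooth, with deterministic bounds.

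Given $\mathcal F_t$, the variable $w_{t+1}\bmod 1$ has density
$$\bar m(x)\sum_ir_{t+1}(i)\,\lambda_i(y)\,m'_i(z). \tag{6}$$

*Step 4 (the distribution at integer times).* We claim that
$$\mathbb E\prod_{n=0}^{n_1}p_n(a_n)=P(X^-_0=a_0,\dots,X^-_{n_1}=a_{n_1}). \tag{7}$$
Start the recursion for $y$ and $z$ at an integer $n_0\le-D$, omitting from $r_n$ the terms with $n-g<n_0$. By (5), this modified system converges to the stationary one as $n_0\to-\infty$. So it suffices to prove (7) for the modified system.

Put $J=[n_0,n_1]$. The $x_n$ are i.i.d. with density $\bar m$. The left side of (7) is the integral of
$$\prod_{n\in J}\Big(\sum_{i_n}r_n(i_n)\,\lambda_{i_n}(y_n)\,m'_{i_n}(z_n)\Big)\ \prod_{n=0}^{n_1}p_n(a_n)$$
against the law of the $x_n$ and Lebesgue measure in the $y_n,z_n$. We integrate in three stages.

- Each reading $G^j(x_n)$ occurs in at most one factor, and affinely. By (3), integration over the $x_n$ replaces these readings by the discrete variables $\alpha_n$.
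- Fix $\alpha$ and expand the sums over the $i_n$. By (3) again, integration over $z_n$ replaces every $H^j(z_n)$ by $e_{i_n}$.
- For fixed $\alpha$, the vector $\ell(y_n)$ occurs in at most one factor, by Proposition 5 (1). Integration against $\lambda_{i_n}$ replaces it by $e_{i_n}$.

What remains is the expectation of $\prod_nN(F(\cdots),a_n)$ under the law of $\alpha$ and the weights (2). Proposition 5 (3) now gives (7).

*Step 5 (finite dimension).* There is a finite-dimensional space $\mathcal A$ of smooth functions on $\mathbb T^3$, containing the constants, such that the density (6) and all $p_{t+1}(a)$ belong to $\mathcal A^{\otimes(D+1)}$ as functions of $(w_{t+1},\dots,w_{t+1-D})$. Let $\mathcal A^{(d)}$ be the span of products of $d$ elements of $\mathcal A$. Let $\mathcal V$ be spanned by the functions
$$\prod_{j=0}^{D-1}\phi_j(w_{t-j}),\qquad\phi_j\in\mathcal A^{(2(D-j))}.$$
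Evaluate such a function at time $t+1$, multiply it by $p_{t+1}(a)$ and by (6), and integrate out $w_{t+1}$. The degree in $w_{t-j}$ was at most $2(D-j-1)$ and rises by at most $2$. So the result lies in $\mathcal V$ again.

Let $v_t$ list the values of a basis of $\mathcal V$ whose first element is $1$, and let $\sigma$ be the first coordinate. Then (4) holds with constant matrices $\rho_a$. Let $V$ be the span of the support of $v_0$. It is invariant under the $\rho_a$ by (4). Iterating (4) and using (7) gives property 4. □

## 5 From approximate to exact finite chains.

We enlarge $V$ so that a vector also records the current letter. Put $U=\mathbb R^E\otimes V$, equipped with some Euclidean norm, and define
$$\sigma(e_a\otimes v)=\sigma v,\qquad \mu_0(e_a\otimes v)=\sum_be_b\otimes\rho_bv,\qquad u_*=\mathbb E[p_0\otimes v_0].$$
Let $\hat\eta_a$ be the coordinate projection onto $U_a=e_a\otimes V$, and put $U^\circ=\ker\sigma$. Proposition 7 gives $\sigma\mu_0=\sigma$, $\mu_0u_*=u_*$, and
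$$P(X_0^-=a_0,\dots,X_n^-=a_n)=\sigma\hat\eta_{a_n}\mu_0\cdots\mu_0\hat\eta_{a_0}u_* . \tag{8}$$
The powers of $\mu_0$ are bounded. Indeed, $\mu_0^n(e_a\otimes v_0)=\mathbb E[p_n\otimes v_n\mid\mathcal F_0]$ for $n\ge1$, and the support of $v_0$ spans $V$.

For a function $u:S\to U$ on a finite set, write $\|u\|=\max_s|u(s)|$.

**Proposition 8** *There is a constant $C$ with the following property. For all large $\kappa$ there are a generator $Q$ on a finite set $S$, a stationary law $\varrho$ of $Q$, and maps $f:S\to E$ and $u:S\to U$, such that*

1. *$u(s)\in U_{f(s)}$, $\sigma u(s)=1$, $\|u\|\le C$ and $\varrho u=u_*$;*
2. *the covariance operator of $u$ under $\varrho$ is at least $1/C$ on $U^\circ$;*
3. *$\|Qu\|\le C\kappa$, and the defect $\xi=\mu_0u-e^Qu$ satisfies $\|\xi\|+\|Q\xi\|\le C\kappa e^{-\kappa}$.*

**Proof.** Constants $C$ below do not depend on $\kappa$.

*Step 1 (a visible letter).* For large $\kappa$, the vector $p_t+\dot p_t/\kappa$ is a probability vector. Let $A_t\in E$ be redrawn from it at the times of an independent Poisson process of rate $\kappa$. Integration by parts shows that, given the driving noise, $A_t$ has law $p_t$. Given also the past of $A$ up to time $t$, the law of $A_{t+r}$ is $p_{t+r}+e^{-\kappa r}(e_{A_t}-p_t)$.

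Put $u_t=e_{A_t}\otimes v_t$. The law of $u_0$ does not depend on $\kappa$. It has mean $u_*$ and its support spans $U$, so its covariance is positive definite on $U^\circ$.

Let $\mathcal G_t$ be generated by $\mathcal F_t$ and the past of $A$. For $r\ge0$, the prediction $h_t(r)=\mathbb E[u_{t+r}\mid\mathcal G_t]$ is
$$h_t(r)=\mathbb E[p_{t+r}\otimes v_{t+r}\mid\mathcal F_t]+e^{-\kappa r}(e_{A_t}-p_t)\otimes\mathbb E[v_{t+r}\mid\mathcal F_t].$$
The conditional expectations are integrals over the future marks, and are smooth in $r$. Hence
$$|h_t|\le C,\qquad|h_t'|\le C\kappa,\qquad|h_t''|\le C\kappa^2. \tag{9}$$
The operator $\mu_0$ annihilates the second term of $h_t(r)$. By (4), it advances the first term by one unit of time. Thus $h_t(r+1)-\mu_0h_t(r)$ is the second term evaluated at $r+1$, and
$$|h_t(1)-\mu_0h_t(0)|+|h_t'(1)-\mu_0h_t'(0)|\le C\kappa e^{-\kappa}. \tag{10}$$

*Step 2 (discretization by Ulam's method [15]).* Let $\delta,\gamma>0$. The curves satisfying (9) form a totally bounded set in the norm $\sup_{r\ge0}e^{-r}|h(r)|$. Partition the pairs (letter, curve) into finitely many Borel cells, each with a single letter and with diameter at most $\gamma$.

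Let $s_t$ be the cell of $(A_t,h_t)$. Let $S$ consist of the cells of positive probability, let $\varrho$ be the law of $s_0$, and let $f(s)$ be the letter of $s$. Put
$$R(s,s')=P(s_\delta=s'\mid s_0=s),\qquad Q=(R-\mathbf{id})/\delta,$$
$$h^s=\mathbb E[h_0\mid s_0=s],\qquad u(s)=h^s(0).$$
Then $\varrho$ is stationary and property 1 holds. Property 2 holds for small $\gamma$, because $|u(s_0)-u_0|\le\gamma$. The curves $h^s$ inherit (9) and (10).

Since $\mathbb E[h_\delta(r)\mid\mathcal G_0]=h_0(r+\delta)$, we have
$$\Big|\sum_{s'}R(s,s')h^{s'}(r)-h^s(r+\delta)\Big|\le\gamma e^r .$$
By induction, $|R^ju(s)-h^s(j\delta)|\le\gamma je^{j\delta}$. Let $\mathsf N$ be Poisson with mean $1/\delta$, so that $e^Q=\mathbb E R^{\mathsf N}$. For fixed $\delta$ and $\gamma\to0$, uniformly in $s$,
$$\begin{aligned}
Qu(s)&=\big(h^s(\delta)-h^s(0)\big)/\delta+o(1),\\
e^Qu(s)&=\mathbb E\,h^s(\delta\mathsf N)+o(1),\\
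Qe^Qu(s)&=\mathbb E\big(h^s(\delta\mathsf N+\delta)-h^s(\delta\mathsf N)\big)/\delta+o(1).
\end{aligned}$$
We have $\mathbb E|\delta\mathsf N-1|\le\sqrt\delta$. By (9), we can choose first $\delta$ and then $\gamma$ so that these three vectors lie within $e^{-\kappa}$ of $(h^s)'(0)$, $h^s(1)$ and $(h^s)'(1)$, respectively. Property 3 follows from (9) and (10). □

The next proposition removes a small defect exactly, by adding finitely many memory states. It is here that invertibility is needed. The smallness threshold depends neither on the number of states nor on the norm of the inverse.

**Proposition 9** *Let $c>0$ and $L\ge1$. Let $Q$ be a generator on a finite set $S$ with stationary law $\varrho$, such that $Q(s,s')\ge c\varrho(s')$ for $s\ne s'$. Let $u:S\to U$ satisfy $\sigma u=1$ and $\|u\|\le L$, with covariance under $\varrho$ at least $1/L$ on $U^\circ$. Let $M$ be an invertible operator on $U$ with*
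$$\sigma M=\sigma,\qquad \sum_{j\ge0}\|M^j|_{U^\circ}\|\le L .$$
*Put $\xi=Mu-e^Qu$, and assume that*
$$(1+\|Qu\|)\,(\|\xi\|+\|Q\xi\|)\le\frac{\min(c,1)}{500\,L^5}. \tag{11}$$
*Then there are a finite set $\mathcal Y$ and a generator $\hat Q$ on $S\times\mathcal Y$ such that $\hat u(s,y)=u(s)$ satisfies*
$$e^{\hat Q}\hat u=M\hat u. \tag{12}$$

**Proof.** Write $\Lambda=1+\|Qu\|$ and $d=\|\xi\|+\|Q\xi\|$. We may assume $d>0$. Note that $\xi$ takes values in $U^\circ$.

*Step 1.* We construct a linear map $m$ from $U^\circ$ to the signed measures of total mass zero on $S$, such that
$$m(x)u=x,\qquad|m(x)|\le4L^2|x|\,\varrho,\qquad|m(x)Q|\le32L^4\Lambda|x|\,\varrho. \tag{13}$$
The inequalities are meant entrywise.

Put $m_0(x)(s)=\varrho(s)\langle x,u(s)-\varrho u\rangle$. This measure has mass zero and is bounded by $2L|x|\varrho$. The map $x\mapsto m_0(x)u$ is the covariance operator. With $t_0=1/(4L^2\Lambda)$, put
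$$m_1(x)=\frac1{t_0}\int_0^{t_0}m_0(x)e^{tQ}\,dt .$$
Stationarity of $\varrho$ gives $|m_1(x)|\le2L|x|\varrho$ and $|m_1(x)Q|\le4L|x|\varrho/t_0$. Moreover,
$$|m_1(x)u-m_0(x)u|\le2L|x|\,t_0\Lambda=|x|/(2L).$$
So $x\mapsto m_1(x)u$ is a bijection of $U^\circ$ whose inverse has norm at most $2L$. Composing $m_1$ with this inverse yields (13).

*Step 2.* Let $\mathcal U$ be the space of maps $S\to U^\circ$. Let $\mathcal K$ be the space of real exponential polynomials $K:\mathbb R\to\mathcal U$, with complex exponents allowed, which satisfy $K(r+1)=MK(r)$. We find $K\in\mathcal K$ with
$$\int_0^1e^{(1-r)Q}K(r)\,dr=\xi,\qquad\int_0^\infty\big(\|K\|+\|K'\|\big)\,dr\le5Ld. \tag{14}$$

The function $K_0(r)=\xi-rQ\xi$ satisfies the first equation, because $e^{(1-r)Q}K_0(r)$ is the derivative of $re^{(1-r)Q}\xi$. Multiply $K_0$ by a smooth cutoff with values in $[0,1]$, compact support in $(0,1)$ and total variation $2$. The product $K_1$ satisfies $\int_0^1(\|K_1\|+\|K_1'\|)\le4d$. For a suitable cutoff, it satisfies the first equation up to an arbitrarily small error.

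Extend $K_1$ smoothly to $\mathbb R$ by $K_1(r+1)=MK_1(r)$. Since $M$ is invertible, $M|_{U^\circ}$ has a complex logarithm $\Gamma$. The function $e^{-r\Gamma}K_1(r)$ is smooth and has period $1$, so its Fourier series converges in $C^1$. Multiply the partial sums by $e^{r\Gamma}$ and take real parts. This gives elements of $\mathcal K$ which converge to $K_1$ in $C^1[0,1]$.

The same argument applies to any element of $\mathcal U$ in place of $\xi$. So the linear map $K\mapsto\int_0^1e^{(1-r)Q}K(r)\,dr$ from $\mathcal K$ to $\mathcal U$ has dense range. As $\mathcal U$ is finite-dimensional, the map has a linear right inverse, which is bounded into $C^1[0,1]$. Fix this right inverse, and use it to remove a sufficiently small remaining error.

We obtain $K\in\mathcal K$ which satisfies the first equation exactly and has $\int_0^1(\|K\|+\|K'\|)\le5d$. Summing over unit intervals gives (14). Since $K$ tends to zero at $+\infty$, we also have $\|K(0)\|\le5Ld$.

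*Step 3.* We realize the linear filter with kernel $K$ on finitely many states. Let $\mathcal H$ be the span of all translates of the functions $r\mapsto K(r)(s)$, $s\in S$. This is a finite-dimensional space of functions $y:\mathbb R\to U^\circ$ with $y(r+1)=My(r)$. Differentiation $\partial$ acts on $\mathcal H$, and the translations $e^{t\partial}$ tend to zero exponentially as $t\to\infty$.

For a signed measure $\nu$ on $S$, we have $\nu K\in\mathcal H$. Let $\mathcal B$ be a small closed ball about $0$ in $\mathcal H$, and put
$$\mathcal I=\{\nu K:\|\nu\|_1\le2\}+\mathcal B .$$
Let $\mathcal R$ be the closure of the set of all integrals $\int_0^\infty e^{t\partial}g(t)\,dt$, where $g$ is measurable with values in $\mathcal I$. The set $\mathcal R$ is compact and convex. If $\mathcal B$ is small enough, (14) gives
$$|y(0)|+|y'(0)|\le11Ld\qquad(y\in\mathcal R). \tag{15}$$
For $s\in S$ and $y\in\mathcal R$, define
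$$\nu(s,y)=e_s-m(y(0)),\qquad\Phi(s,y)=\partial y+\nu(s,y)K,$$
where $e_s$ is the point mass at $s$. By (11), (13) and (15), $\|\nu(s,y)\|_1\le1+44L^3d\le2$.

For $y\in\mathcal R$, $g\in\mathcal I$ and $h>0$, the point $e^{h\partial}y+\int_0^he^{t\partial}g\,dt$ belongs to $\mathcal R$. Let $g$ range over $\nu(s,y)K+\mathcal B$. For small $h$, the resulting points cover a ball whose radius is a fixed positive multiple of $h$. Its center is $y+h\Phi(s,y)+O(h^2)$, uniformly in $s$ and $y$.

Hence, for some fixed small $h$, the points $y+h\Phi(s,y)$ form a compact subset of the interior of $\mathcal R$. This subset lies in the convex hull of a finite set $\mathcal Y\subset\mathcal R$. So there are rates $\lambda_s(y,\tilde y)\ge0$ with
$$\sum_{\tilde y\in\mathcal Y}\lambda_s(y,\tilde y)\,(\tilde y-y)=\Phi(s,y)\qquad(s\in S,\ y\in\mathcal Y). \tag{16}$$

*Step 4.* Define the signed measure
$$\beta(s,y)=m\big(\Phi(s,y)(0)\big)-m(y(0))\,Q .$$
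It has total mass zero. Since $|\Phi(s,y)(0)|\le21Ld$, the bounds (11), (13) and (15) give
$$|\beta(s,y)|\le(84L^3+352L^5\Lambda)\,d\,\varrho\le c\varrho .$$
Let $\hat Q$ have the following jumps:

- $(s,y)\to(s',y)$ at rate $Q(s,s')+\beta(s,y)(s')$, for $s'\ne s$;
- $(s,y)\to(s,\tilde y)$ at rate $\lambda_s(y,\tilde y)$, for $\tilde y\ne y$.

All rates are nonnegative. Regard $e_s$, $y$ and $\nu$ as vector-valued functions of the state $(s,y)$. Since $\beta$ has mass zero, $\hat Qe_s=e_sQ+\beta$. By (16), $\hat Qy=\Phi$. The definition of $\beta$ now gives
$$\hat Q\nu=\nu Q,\qquad\hat Qy=\partial y+\nu K .$$

Start the chain in $(s,y)$, and write $\nu=\nu(s,y)$. Let $\bar\nu_t$ and $\bar y_t$ be the expectations of these two functions at time $t$. They solve the corresponding linear differential equations. Therefore $\bar\nu_t=\nu e^{tQ}$, and by (14),
$$\bar y_1(0)=y(1)+\int_0^1\nu e^{(1-r)Q}K(r)\,dr=My(0)+\nu\xi .$$
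By (13), $\hat u=\nu u+y(0)$ at every state. Consequently,
$$e^{\hat Q}\hat u\,(s,y)=\nu e^Qu+My(0)+\nu\xi=M\big(\nu u+y(0)\big)=M\hat u(s,y).\qquad\square$$

**Proof of Proposition 2, sufficiency.** *Step 1 (an invertible model of $X$ on $U$).* Let $\mathsf p$ be the characteristic polynomial of $\mu$. Then $\mathsf p(1)=0$, and $\mathsf p(0)\ne0$ by condition 2. Put
$$\mu_1=e^{-c}\mu_0+(1-e^{-c})\,u_*\sigma,\qquad M_\varepsilon=\mu_1+\varepsilon\,\mathsf p(\mu_1).$$
We have $\sigma M_\varepsilon=\sigma$ and $M_\varepsilon u_*=u_*$. The eigenvalues of $M_\varepsilon$ are $z+\varepsilon\mathsf p(z)$, where $z$ runs through the eigenvalues of $\mu_1$. So $M_\varepsilon$ is invertible for all small $\varepsilon\ne0$.

On $U^\circ$ we have $\mu_1=e^{-c}\mu_0$, which has spectral radius less than $1$. Hence $\sum_j\|M_\varepsilon^j|_{U^\circ}\|$ is bounded uniformly for small $\varepsilon$.

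We claim that
$$\sigma\hat\eta_{a_n}M_\varepsilon\cdots M_\varepsilon\hat\eta_{a_0}u_*=P(X_0=a_0,\dots,X_n=a_n). \tag{17}$$
For every noncommutative polynomial $\Theta$,
$$\sigma\,\Theta\big((\hat\eta_a),\mu_0,u_*\sigma\big)\,u_*=\sigma\,\Theta\big((\eta_a),\mu^-,\mathfrak g_\emptyset\sigma\big)\,\mathfrak g_\emptyset .$$
To see this, consider first a monomial which does not involve the last argument. Both families of observation operators consist of complementary projections. So both sides reduce to the same sum of word probabilities of $X^-$, by (8) and Proposition 4. An occurrence of the last argument splits both sides into corresponding products.

On the right side, the polynomial defining $\mu_1$ evaluates to $\mu$. The polynomial defining $M_\varepsilon$ therefore evaluates to $\mu+\varepsilon\mathsf p(\mu)=\mu$. Together with (1), this proves (17).

*Step 2 (the finite chain).* Take $Q,\varrho,f,u$ from Proposition 8, and add jumps to $\varrho$ at rate $c$:
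$$Q_c=Q+c(\mathbf 1\varrho-\mathbf{id}),\qquad e^{Q_c}=e^{-c}e^Q+(1-e^{-c})\mathbf 1\varrho .$$
Then $\mu_1u-e^{Q_c}u=e^{-c}(\mu_0u-e^Qu)$. So the left side of (11), formed with $Q_c$ and $\mu_1$, is $O(\kappa^2e^{-\kappa})$.

The constant $L$ in Proposition 9 can be chosen independently of $\kappa$ and of small $\varepsilon$. Choose $\kappa$ so large that (11) holds strictly for $\mu_1$. Then choose $\varepsilon\neq0$ so small that it holds for $M_\varepsilon$. Proposition 9 yields a finite generator $\hat Q$ with $e^{\hat Q}\hat u=M_\varepsilon\hat u$.

Let $Z$ be a stationary chain with generator $\hat Q$, and put $f(s,y)=f(s)$. The vector $\mathbb E\hat u(Z_0)$ is fixed by $M_\varepsilon$ and has $\sigma$-value $1$. It equals $u_*$, since $M_\varepsilon$ has no nonzero fixed vector in $U^\circ$. Because $\hat u(s,y)\in U_{f(s)}$, the Markov property and (12) give, by induction on $n$,
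$$\mathbb E\big[\mathbf 1\{f(Z_0)=a_0,\dots,f(Z_n)=a_n\}\,\hat u(Z_n)\big]=\hat\eta_{a_n}M_\varepsilon\cdots M_\varepsilon\hat\eta_{a_0}u_* .$$
Apply $\sigma$ and use (17). The process $(f(Z_n))$ has the distribution of $X$. □

**Remark 2** *The number of hidden states cannot be bounded in terms of the dimension of $X$. Every eigenvalue $z$ of a generator on $n\ge2$ states satisfies $|\operatorname{Im}z|\le|\operatorname{Re}z|\cot(\pi/n)$ [14]. By Proposition 3, each eigenvalue of $\mu$ is an eigenvalue of $e^Q$. An eigenvalue $\lambda\in(-1,0)$ of $\mu$ therefore forces $n\ge\pi^2/\log(1/|\lambda|)$. The two-state example of the introduction has $\lambda=-0.8$ and needs at least $45$ hidden states.*

## 6 Noisy, arbitrary-valued observations.

In applications, a hidden state usually determines only the law of the observation. A *sampled continuous-time hidden Markov process* with values in a measurable space $(E,\mathfrak B)$ is specified by a finite chain $(Z_t)$ as in Definition 1, together with a probability measure on $E$ for each state. Given $Z$, the $X_n$ are independent, and $X_n$ is drawn from the measure belonging to $Z_n$.

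Applying Proposition 1 to the hidden chain gives a first consequence. *Every finite-state, discrete-time hidden Markov model whose transition matrix is strictly positive and nonsingular describes such a process, with the same set of observation laws.* This covers Lebesgue-almost all transition matrices.

For an intrinsic criterion we use the arbitrary-valued canonical OOM of [9]. Words are now sequences of sets $A\in\mathfrak B$. We put $\mu=\tau_E$ and, when $\mu$ is invertible, $\eta_A=\mu^{-1}\tau_A$. Proposition 3 and its proof carry over, with the hypothesis $D_E=\mathbf{id}$.

**Proposition 10** *A stationary ergodic process with values in $(E,\mathfrak B)$ is a sampled continuous-time hidden Markov process if and only if*

1. *$\mathfrak G$ is finite-dimensional and $\mu$ is invertible;*
2. *there are finitely many probability measures $\kappa_i$, and projections $\pi_i$ on $\mathfrak G$ summing to the identity, with $\eta_A=\sum_i\kappa_i(A)\pi_i$ for all $A\in\mathfrak B$;*
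3. *for such a choice, $(\mathfrak G,(\mu\pi_i),\mathfrak g_\emptyset)$ is an OOM of a process which satisfies condition 3 of Proposition 2.*

**Proof.** $\Longrightarrow$: As in Section 2, we may take the hidden chain irreducible and stationary. Let $\kappa_i$ be its distinct observation laws. Let $D_i$ be the coordinate projection onto the states with law $\kappa_i$, and put $D_A=\sum_i\kappa_i(A)D_i$. Proposition 3 gives condition 1.

Finitely many sets $A$ separate the $\kappa_i$. By interpolation, each $D_i$ is a polynomial in the corresponding $D_A$. Let $\pi_i$ be the same polynomial in the $\eta_A$. Then $LD_i=\pi_iL$, which gives condition 2. It also shows that $(\mathfrak G,(\mu\pi_i),\mathfrak g_\emptyset)$ models the index of the observation law at $Z_n$. This index process is embeddable and ergodic, so condition 3 follows from Proposition 2.

$\Longleftarrow$: The process in condition 3 is stationary, because $\mu\mathfrak g_\emptyset=\mathfrak g_\emptyset$. By Proposition 3, it also satisfies the first two conditions of Proposition 2. By Sections 3 to 5 it is embeddable. Let every hidden state with label $i$ emit from $\kappa_i$. The resulting process has the observable operators $\sum_i\kappa_i(A)\mu\pi_i=\tau_A$. □

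## 7 Conclusion.

Sampling an irreducible finite chain in continuous time leaves three traces in the observed distribution: finite dimension, an invertible evolution operator with projections as observation operators, and positive predictions with exponential forgetting. We have shown that a stationary process with these three properties always arises in this way. In particular, a strictly positive, nonsingular transition matrix is compatible with a finite, time-homogeneous mechanism in continuous time, whatever its logarithms look like. Failure of classical embeddability then shows only that the mechanism has more states than are observed.

Several questions remain open.

- How many hidden states are needed? The construction gives no useful upper bound, and Remark 2 gives only a lower one.
- Which reducible Markov chains are embeddable? Chains with transient states are not covered, because the correction in Proposition 9 uses jumps to a stationary law.
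- Which positive nonsingular matrices can be obtained from a lumpable $e^Q$? By Remark 1, not all of them can.
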